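# The Number of Victims of a Pollution Attack at Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** After the broadcast transformation of Wang, Silva and Kschischang, a $d$-diverse network delivers rate $d-2w$ to every sink despite $w$ omniscient adversarial nodes. We show that in peer-to-peer overlays the loss can be taken in sinks instead of rate. Fix integers $d\ge3$ and $\gamma\ge2$, and consider a broadcast-transformed random $d$-diverse Jain–Lovász–Chou (JLC) network with server bandwidth $k\to\infty$ and $n$ peers, where $(d+4)k\le n\le k^\gamma$. With high probability there are deterministic codes, of rate tending to the capacity $d$ as the packet length grows, under which any $w\le ck$ adversaries prevent at most $(2d+14+8\gamma)w$ honest peers from decoding. Here $c>0$ depends only on $d$ and $\gamma$. The same bound holds when a small constant fraction of all peers, chosen at random, is adversarial. No secrets or computational assumptions are used. Conversely, for $w=o(k)$ and any fixed rate above $d-1/(2d)$, every code over a large alphabet that works without adversaries loses at least $2dw$ peers to some attack. Linear codes sufficiently close to capacity lose $\Omega(n/k)$ peers to a single adversary.

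**Index Terms:** adversarial nodes, broadcast transformation, fault containment, JLC networks, network coding, polytope codes.

## I. Introduction

Network coding [1] attains the multicast capacity by letting nodes mix packets. Mixing also spreads errors, so one dishonest node can contaminate everything downstream of it. End-to-end codes [2], [3] correct the contamination at the sinks, giving up two packets of rate for each packet injected by an omniscient adversary.

Wang, Silva and Kschischang [4] reduce the number of injected packets by a *broadcast transformation*, in which trusted gateways make each node send the same packet to all its children. They show that this preserves the capacity $d$ of an acyclic network in which every peer has $d$ distinct parents, so that rate $d-2w$ survives $w$ adversaries. Their main application is to the overlays of Jain, Lovász and Chou [5]. In those overlays $d$ is a small constant, while the number of peers is very large. The guarantee therefore disappears as soon as $d/2$ peers misbehave anywhere in the network. In contrast, [5] shows that a peer that merely fails has only a local effect.

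Pollution can be turned into failure if every node can verify packets. This is done with signatures in [6], and with secrets shared between the source and each node in [7]. Neither is available against an adversary with unlimited knowledge and computing power. Redundancy does not appear to help either, since at rate $d$ a peer needs all $d$ of its packets to decode. We therefore ask:

> **If the source transmits at capacity, how many sinks must be lost to $w$ omniscient adversaries?**

For sparse networks with $d\ge3$ parents and at most $d$ children per peer, we show that $2d+14+8\gamma$ sinks per adversary suffice, where $\gamma$ is a sparsity parameter, provided that the adversaries are not too concentrated. We also show that $2d$ sinks per adversary are necessary, for arbitrary codes over large alphabets, when the network has enough peers with unrelated parents. Random JLC networks of polynomial size satisfy both hypotheses in the ranges given in the abstract. Informally, an adversary can spoil its own $d$ children and mislead one of them into spoiling $d$ more, and it can be prevented from doing much else. The upper bound rests on a containment theorem that holds in every broadcast-transformed acyclic network.

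The closest earlier work is on polytope codes. Kosut, Tong and Tse [8] discovered that a constant-composition restriction lets nodes compare nearly independent packets at no cost in rate. Fan, Kosut and Wagner [9] expressed these comparisons through inner products and a graph of pairwise consistency, and applied them to distributed storage. Our test is theirs. In those works a bound on the number of adversaries is fixed, and redundancy is spent to defeat that many. Here there is no redundancy to spend, and some honest nodes are inevitably misled. The new step is to bound the extent of the deception over the whole network. The idea of giving up a number of nodes proportional to the number of faults comes from almost-everywhere agreement [10], [11], where rate is not a concern.

Sec. II fixes notation. Sec. III describes the attacks and shows that linear codes do not contain them. Sec. IV gives the code and the containment theorem. Sec. V proves the upper and lower bounds, and Sec. VI applies them to JLC networks. Sec. VII concludes.

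## II. Preliminaries

### A. Graph Theory

All networks are acyclic and have one source. The other nodes are called *peers*, and some of them are sinks. We subdivide each link leaving the source by a trusted node, called a *port*, and then omit the source. Parallel links between peers are merged, since they will carry the same packet. Fix a topological order $<$ in which the ports come first.

Paths are directed. Connectivity and cycles refer to the underlying undirected graph. The *cycle rank* of a connected graph with $i$ nodes and $\ell$ links is $\rho=\ell-i+1$. Any subgraph of it with $x\ge1$ nodes has at most $x-1+\rho$ links.

We use three standard results.

* **Menger's theorem** [12]. There are $r$ paths from ports to a peer $t$, disjoint except at $t$, if and only if no set of at most $r-1$ nodes other than $t$ meets every path from a port to $t$.
* **Turán's theorem** [12]. A graph with $x$ vertices and average degree $\delta$ has an independent set of size at least $x/(\delta+1)$.
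* **The Loomis–Whitney inequality** [13]. If $R\subseteq Q^d$ is finite and $\pi_i$ deletes coordinate $i$, then $|R|^{d-1}\le\prod_{i=1}^d|\pi_iR|$.

### B. Network Coding

Every peer is untrusted, and the broadcast transformation is in force throughout. A *code* has an alphabet $Q$ of size $q$ and a message set $\Omega$. Each port sends a packet in $Q$ that is a function of the message. Each peer sends one packet, a function of its incoming packets, to all its children. Each sink applies a decoding function to its incoming packets. The *rate* is $\log_q|\Omega|$. A code is *valid* if every sink decodes every message when all nodes follow the code.

**Definition 1.** A network is *$d$-regular* if every peer is a sink with exactly $d$ parents and at most $d$ children.

Such a network is $d$-diverse in the sense of [4], and its capacity is $d$. We write $k$ for the number of ports and $n$ for the number of peers, and we assume $d\ge3$.

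## III. Attacks and Victims

An *attack* consists of a message $M$, a set $A$ of adversarial peers, and an arbitrary packet for each member of $A$ to broadcast. All other nodes are *honest* and follow the code. A *victim* is an honest sink that does not output $M$. Our upper bounds hold for every message and every choice of adversarial packets, so the adversaries may collude and know everything.

A code is *linear* if $Q$ and $\Omega$ are vector spaces over a finite field and, in the absence of adversaries, every packet is a linear function of the message. A peer may still react in any way to an input that reveals an attack.

**Proposition 1.** *In a $d$-regular network, every valid linear code of rate $d-\epsilon$ with $\epsilon\le1/(kn)$ admits an attack by one peer with at least $(n-k)/(2k)$ victims.*

*Proof.* Let $\ell=\dim Q$. The inputs that a peer $v$ can receive without an attack form a subspace $I_v\subseteq Q^d$ of codimension $\epsilon\ell$. On $I_v$, its packet and its decoded message are linear functions of its input. Extend these functions linearly to $Q^d$, and consider the resulting linear network with message $0$.

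Let $J$ be the set of children of ports, so $|J|\le k$, and add an error to the packet of each $a\in J$. Let $E_a$ be the space of errors at $a$ alone that leave the input of every peer $v$ in $I_v$. It has codimension at most $n\epsilon\ell$. For an error in $E_a$, the actual network behaves exactly like the linear one.

Suitable errors make all of $J$ send the packets belonging to any chosen message. Hence the decoded message of a peer $t\notin J$, as a linear function of the errors, has rank $(d-\epsilon)\ell>\ell$. It cannot vanish on $\prod_aE_a$, which has codimension at most $\ell$, so it is not identically zero on some $E_a$. One $a$ has this property for at least $(n-k)/k$ peers $t$. A uniformly random element of $E_a$ makes each of them a victim with probability at least $1/2$. ∎

## IV. Containment of Pollution

In this section the network is arbitrary. Fix an integer $r\ge1$. We construct codes $\mathcal C_{r,L}$ whose rate is at least $r-o(1)$ as $L\to\infty$.

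*Coefficients.* As in the algebraic approach of [14], give each peer $v$ an indeterminate $X_{uv}$ for each parent $u$. Give each port $v$ indeterminates $X_{1v},\dots,X_{rv}$. These indeterminates *belong to* $v$. Let $\mathcal P_v$ be the set of sums of distinct squarefree monomials in the indeterminates belonging to nodes $u\le v$. It is finite and contains $0$ and $1$. Put $\mathcal P=\bigcup_v\mathcal P_v$. Choose integer values $\beta$ for the indeterminates so that the following holds.

**(G)** Every square matrix of order at most $rn$, whose entries are products of two members of $\mathcal P$ and whose determinant is not the zero polynomial, is nonsingular at $\beta$.

This is possible because only finitely many nonzero polynomials are involved.

*Messages.* For $M\in\{0,\dots,L-1\}^{r\times L}$, the matrix $MM^T$ takes at most $L^{3r^2}$ values. Let $\Sigma$ be a most frequent value, and put $\Omega=\{M:MM^T=\Sigma\}$. Then $|\Omega|\ge L^{rL-3r^2}$.

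*Packets.* A packet is a pair of row vectors $(F,y)$, with header $F\in\mathcal P^r$ and payload $y\in\mathbb Z^L$. Its *coding vector* is $f=F(\beta)$. Two packets are *compatible* if

$$\langle y,y'\rangle=f\,\Sigma\,f'^{\,T}. \tag{1}$$

The alphabet $Q$ consists of all packets that are compatible with themselves.

Let $h$ be the largest value of $\|F(\beta)\|_1$ over $F\in\mathcal P^r$. It does not depend on $L$. A packet in $Q$ has $\|y\|_2^2\le h^2L^3$, and hence $\|y\|_1\le hL^2$. Therefore

$$q\le|\mathcal P|^r\,2^L\binom{hL^2+L}{L}=L^{(1+o(1))L},$$

and the rate is at least $r-o(1)$.

*Operation.* A port $v$ sends $F_v=(X_{1v},\dots,X_{rv})$ and $y_v=f_vM$. A peer $v$ proceeds as follows.

1. It replaces a packet from a parent $u$ by $(0,0)$ if its header is not in $\mathcal P_u^r$.
2. While two of its remaining packets are incompatible, it discards both, choosing the pair by a fixed rule. The remaining parents form the *accepted* set $K_v$.
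3. It sends
$$F_v=\sum_{u\in K_v}X_{uv}F_u,\qquad y_v=\sum_{u\in K_v}\beta_{uv}y_u. \tag{2}$$
4. If it is a sink and the equations $f_u\hat M=y_u$, $u\in K_v$, have a unique solution, it outputs that solution.

The packet (2) lies in $Q$ by the bilinearity of (1), and $F_v\in\mathcal P_v^r$. All children of a node $u$ perform step 1 identically. We may thus assume that $F_u\in\mathcal P_u^r$ for adversarial $u$ as well.

Fix an attack, and put

$$e_u=y_u-f_uM,\qquad g_u=Me_u^T\in\mathbb R^r.$$

A node $u$ is *corrupt* if $e_u\neq0$, and *clean* otherwise. An honest peer is *deceived* if it accepts a corrupt parent. Let $D$ be the set of deceived peers. By (2), every corrupt node lies in $A\cup D$.

The *majority closure* of a set of nodes is obtained by repeatedly adding any peer that has at least half of its parents in the set. The main result of this section is the following.

**Theorem 2.** *In any network using $\mathcal C_{r,L}$, for every attack with $|A|=w\ge1$ there is a set $B$ of fewer than $rw$ nodes such that the majority closure of $A\cup B$ contains every corrupt or deceived node. A sink decodes correctly if it has $r$ paths from ports, disjoint except at the sink, that avoid this closure and the children of its members.*

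Under ordinary random linear coding, pollution typically reaches every descendant of $A$. Theorem 2 replaces this by a majority rule, even at relays with far fewer than $r$ inputs. The code does not depend on $w$.

We need three lemmas. The first shows that a corrupt packet can agree only with clean packets whose coding vectors lie in one hyperplane.

**Lemma 3.** *If $u$ is corrupt, then $g_u\ne0$. A clean node $b$ is compatible with a node $u$ if and only if $f_bg_u=0$. In particular, every discarded pair contains a corrupt node.*

*Proof.* Compatibility of $u$ with itself reads $2f_ug_u+\|e_u\|_2^2=0$, which gives the first claim. For clean $b$, we have $\langle y_b,y_u\rangle=f_b\Sigma f_u^T+f_bg_u$. If $u$ is also clean, then $g_u=0$. ∎

A *good path* is a path that starts at a port, contains only honest nodes, and in which each peer accepts its predecessor. An honest peer is *linked* if it is the end of $r$ good paths that are otherwise disjoint. Ports are regarded as linked.

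**Lemma 4.** *The coding vectors accepted by a linked peer have rank $r$. Hence a linked sink that is not deceived decodes correctly.*

*Proof.* Let $p_1,\dots,p_r$ be the parents of the peer on its $r$ paths. Assign $1$ to the indeterminates of the links on these paths, assign the $i$th unit vector to the port of the $i$th path, and assign $0$ elsewhere. By (2), $F_{p_i}$ evaluates to the $i$th unit vector. So $\det(F_{p_1},\dots,F_{p_r})$ is a nonzero polynomial, and (G) applies. ∎

Call $U\subseteq A\cup D$ *closed* if it contains every corrupt accepted parent of each of its deceived members. Relative to a closed set $U$, we distinguish two kinds of honest, undeceived nodes $b$.

* $b$ is a *pivot* if there is a corrupt $u\in U$ with $f_bg_u=0$ such that either $b$ is a port, or $f_pg_u\ne0$ for some $p\in K_b$.
* $b$ is *blind* if it is a peer and there is a corrupt $u\in U$ with $f_pg_u=0$ for all $p\in K_b$.

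By Lemmas 3 and 4, a blind peer is not linked. The next lemma says that each pivot uses up one degree of freedom of the adversaries, who have only $r$ each, however long the packets are.

**Lemma 5.** *Let $U$ be closed, with $|A\cap U|=w\ge1$.*

*(a) There are at most $rw-1$ pivots.*

*(b) If $v$ is blind or is a deceived member of $U$, then every honest undeceived $p\in K_v$ is a pivot or is blind.*

*Proof.* (a) Define a column vector $c_u\in\mathcal P^w$ for each $u\in U$. The members of $A\cap U$ get the $w$ unit vectors. A deceived $v\in U$ gets $c_v=\sum X_{uv}c_u$, the sum being over its corrupt accepted parents. These vectors involve only indeterminates belonging to deceived peers. Let $Y$ be the $r\times w$ matrix with columns $g_a$, $a\in A\cap U$. By (2), $g_u=Yc_u(\beta)$ for all $u\in U$.

Suppose that $b_1<\dots<b_{rw}$ are pivots, with corresponding corrupt nodes $u_1,\dots,u_{rw}$. Consider the linear forms

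$$\phi_i(Z)=F_{b_i}\,Z\,c_{u_i}$$

on $r\times w$ matrices $Z$. Their coefficients are products of two members of $\mathcal P$. At $\beta$, they all vanish on $Y$.

We show by induction that $\phi_1,\dots,\phi_i$ are linearly independent at $\beta$. Starting from $\beta$, change only the values of the indeterminates belonging to $b_i$. Since $b_i$ is undeceived and comes after $b_1,\dots,b_{i-1}$, this affects neither $c_{u_i}$ nor $\phi_1,\dots,\phi_{i-1}$. If $b_i$ is a port, make $F_{b_i}$ evaluate to $g_{u_i}^T$. Otherwise make it evaluate to $f_p$, where $p\in K_{b_i}$ and $f_pg_{u_i}\neq0$.

At the new point $\phi_i(Y)\ne0$, while the earlier forms remain independent and vanish on $Y$. Thus some $i\times i$ minor of the coefficient matrix of $\phi_1,\dots,\phi_i$ is a nonzero polynomial. By (G), it is nonzero at $\beta$, which completes the induction.

We now have $rw$ independent forms vanishing on $Y$, so $Y=0$. This contradicts $g_{u_1}\neq0$.

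(b) There is a corrupt $u\in U$ with $f_pg_u=0$. For blind $v$ this is the definition. For deceived $v$, take a corrupt accepted parent $u$, and apply Lemma 3 to the compatible pair $p,u$. If $p$ is not a pivot, then it is a peer all of whose accepted coding vectors annihilate $g_u$, so it is blind. ∎

*Proof of Theorem 2.* Take $U=A\cup D$. Let $B$ be the set of pivots, and let $S$ be the set of deceived or blind peers. By Lemma 5, $|B|<rw$, and every accepted parent of a peer $v\in S$ lies in $A\cup B\cup S$. By Lemma 3, so does at least one member of each pair discarded by $v$. Hence at least half of the parents of $v$ lie in $A\cup B\cup S$. Induction along $<$ puts $S$ in the majority closure of $A\cup B$.

A peer that is neither in the closure nor a child of one of its members is honest and undeceived, and it accepts all its parents. The last assertion now follows from Lemma 4. ∎

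## V. $d$-Regular Networks

### A. Upper Bound

Put $\eta=1/(50d^2)$. For $\gamma\ge0$, put

$$\kappa=2d+14+8\gamma.$$

**Definition 2.** Let $m\ge1$. A network is *$(m,\gamma)$-sparse* if every connected subgraph with $i\le m$ nodes has cycle rank at most $\gamma+\eta i$. A set $A$ of peers in such a network is *scattered* if every connected subgraph with at most $m$ nodes contains at most $m/(2d^2\kappa)$ members of $A$.

Every set of at most $m/(2d^2\kappa)$ peers is scattered, but a scattered set can be much larger.

**Theorem 6.** *In an $(m,\gamma)$-sparse $d$-regular network, the codes $\mathcal C_{d,L}$ are valid, and every attack by a scattered set $A$ has at most $\kappa|A|$ victims.*

Take $r=d$ and fix an attack. Let $T$ be the set of honest peers that are deceived or not linked. By Lemma 4, $T$ contains all victims. We first observe that

$$\text{every } t\in T \text{ has a parent in } A\cup T. \tag{3}$$

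Otherwise the parents of $t$ are honest, clean and linked, so $t$ accepts all of them and is not deceived. A set of at most $d-1$ nodes other than $t$ misses some parent, and then misses some good path to that parent. By Menger's theorem $t$ is linked, a contradiction. In particular, $T$ is empty when $A$ is empty, so the codes are valid.

For a peer $v$, let $H_v$ be the graph formed by the members of $A\cup T$ up to and including $v$, together with all links entering those members of $T$ and the tails of these links. A *cluster* is a connected component of some $H_v$. By (3), every cluster contains an adversary.

**Lemma 7.** *A cluster with $w$ adversaries and cycle rank $\rho$ contains*

$$\tau\le(2d+13)w+7\rho$$

*members of $T$, and it has at most $w+d\tau$ nodes.*

*Proof.* Let $A_0,D_0,T_0$ be the parts of $A,D,T$ in the cluster. The cluster contains all parents of $T_0$, so $U=A_0\cup D_0$ is closed. Let $B$ be the set of pivots for $U$ in the cluster. Then $|B|\le dw-1$. Let $S$ be the set of members of $T_0$ that are deceived, are blind, or are not the end of any good path. Put $s=|S|$.

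We claim that every accepted parent $p$ of a peer $v\in S$ lies in $A_0\cup B\cup S$. This is clear if $p$ is adversarial or deceived, so assume that it is neither. If $v$ is deceived or blind, then $p$ is a pivot or is blind, by Lemma 5(b). If no good path ends at $v$, then none ends at $p$. Unless $p$ is a pivot, it is therefore not linked, so it lies in $T_0$ and hence in $S$. This proves the claim.

Let $\ell_1$ count the links from $A_0\cup B\cup S$ into $S$, and let $\ell_2$ count those from $A_0\cup D_0$ into $S$. A parent of $v\in S$ outside $A_0\cup B\cup S$ is clean and was discarded, so it was paired with a corrupt parent. Hence $ds\le\ell_1+\ell_2$. On the other hand, these links lie in the cluster, so

$$\ell_1\le w+(dw-1)+s-1+\rho,\qquad \ell_2\le w+s-1+\rho.$$

It follows that

$$s\le w+\frac{4w-3+2\rho}{d-2}. \tag{4}$$

At most $d(w+s)$ members of $T_0$ have a parent in $A_0\cup S$. Let $T'$ be the set of the other members. To bound $|T'|$, build the cluster starting from the isolated nodes $A_0$. Add the members of $T_0$ in topological order, each with its $d$ incoming links and any parents not yet present. If $j$ parents are already present, the step adds $1+d-j$ nodes, and it increases the number of links minus the number of nodes by $j-1$. By (3), $j\ge1$ at every step. This proves the bound $w+d\tau$ on the number of nodes.

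We show that $j\ge2$ for each $t\in T'$. Such a peer has only honest, clean parents, so it accepts all of them and is not deceived. Thus it is not linked, and some set $W$ of at most $d-1$ nodes other than $t$ meets every good path to $t$. A parent of $t$ outside $W$ is not linked, so it lies in $T_0$ and is already present. If there are two such parents, we are done.

Otherwise there is exactly one, say $b$, and $W$ consists of the other $d-1$ parents. Since $b\in T_0\setminus S$, some good path ends at $b$, and this path must meet $W$. Let $b'$ be its last node in $W$, and let $x$ be the next node. Every good path to $x$ meets $W$, since otherwise it could be continued through $b$ to $t$ while avoiding $W$. So $x$ is not linked. Thus $x\in T_0$ and $x<t$, and its parent $b'$ is already present when $t$ is added. Together with $b$, this gives $j\ge2$.

The number of links minus the number of nodes starts at $-w$ and ends at $\rho-1$. Hence $|T'|\le w-1+\rho$, and

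$$\tau\le d(w+s)+w-1+\rho. \tag{5}$$

Substituting (4) and using $d/(d-2)\le3$ completes the proof. ∎

*Proof of Theorem 6.* Consider a cluster with at most $m$ nodes. Lemma 7 and sparsity give

$$\tau\le(2d+13+7\gamma)w+7\eta(w+d\tau).$$

For $d\ge3$ we have $7\eta d<1$ and $7\eta(1+d\kappa)\le1+\gamma$. The right side thus has slope less than one in $\tau$, and is at most $\kappa w$ at $\tau=\kappa w$. Therefore $\tau\le\kappa w$. Since $A$ is scattered, the number of nodes in the cluster is at most

$$(1+d\kappa)w\le\frac{(1+d\kappa)m}{2d^2\kappa}\le\frac m{d+1}. \tag{6}$$

It remains to show that every cluster has at most $m$ nodes. We may assume $A\ne\emptyset$, so that $m\ge2d^2\kappa>d+1$. Proceed by induction along $<$. A cluster that is new in $H_v$ is either the single adversary $v$, or consists of $v$ and at most $d$ earlier clusters or single nodes. By (6), it has at most $1+dm/(d+1)\le m$ nodes.

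Summing $\tau\le\kappa w$ over the components of the last graph $H_v$ gives $|T|\le\kappa|A|$. ∎

### B. Lower Bound

**Definition 3.** Peers $v_1,\dots,v_w$ of a $d$-regular network are *unrelated* if

(i) their $dw$ parents are distinct peers, none of which is an ancestor of another; and

(ii) for every choice of a parent $a_j$ of each $v_j$, the nodes $a_1,v_1,\dots,a_w,v_w$ have $2dw$ distinct children in all.

**Theorem 8.** *Suppose that a $d$-regular network has $w$ unrelated peers. Every valid code with*

$$|\Omega|>w(d^2+d+2)\,q^{\,d-1/(2d)}$$

*admits an attack by $w$ peers with at least $2dw$ victims.*

Thus the term $2d$ in Theorem 6 cannot be reduced, whatever the internal nodes compute. The reason is that, near capacity, the packet of a peer must be sensitive to at least one of its inputs.

*Proof.* Put $\theta=q^{1/(2d)}$. For a peer $u$, let $Z_u(M)$ be the set of packets $z$ such that some child of $u$ outputs $M$ on some input in which $u$ sends $z$. If $u$ sends a packet outside $Z_u(M)$, then none of its children outputs $M$, whatever their other inputs are.

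Each child has $q^d$ possible inputs, so $\sum_M|Z_u(M)|\le dq^d$. Hence

$$|\{M:|Z_u(M)|>\theta\}|\le d\,q^{\,d-1/(2d)}. \tag{7}$$

Now let $v$ be one of the $v_j$. Call a message *stiff at $v$* if, starting from the input that $v$ receives for it without an attack, varying any one of the $d$ coordinates over $Q$ makes the packet of $v$ take at most $2\theta$ values. Let $R_z\subseteq Q^d$ be the set of inputs of $v$ that arise from stiff messages and cause $v$ to send $z$.

Since $v$ decodes, the number of stiff messages is $\sum_z|R_z|$. Since a child of $v$ decodes, $|R_z|\le q^{d-1}$. By stiffness, each point of $Q^{d-1}$ lies in $\pi_iR_z$ for at most $2\theta$ values of $z$, so $\sum_z|\pi_iR_z|\le2\theta q^{d-1}$. The Loomis–Whitney inequality and the inequality of arithmetic and geometric means give

$$|R_z|=|R_z|^{1/d}\,|R_z|^{(d-1)/d}\le q^{1-1/d}\cdot\frac1d\sum_{i=1}^d|\pi_iR_z|.$$

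Summing over $z$, at most $2q^{\,d-1/(2d)}$ messages are stiff at $v$.

Apply this bound to every $v_j$, and apply (7) to the $w(d+1)$ nodes $u$ consisting of the $v_j$ and their parents. By the hypothesis on $|\Omega|$, some message $M$ is stiff at no $v_j$ and satisfies $|Z_u(M)|\le\theta$ for all these $u$.

For each $j$, choose a parent $a_j$ that can make $v_j$ send more than $2\theta$ different packets. At most $\theta$ of these packets lie in $Z_{v_j}(M)$, and at most $\theta$ result from inputs in $Z_{a_j}(M)$. So $a_j$ has a packet outside $Z_{a_j}(M)$ that makes $v_j$ send a packet outside $Z_{v_j}(M)$.

Let all the $a_j$ send these packets simultaneously. By (i), the other parents of each $v_j$ are unaffected, and all children of the $a_j$ and $v_j$ are honest. They are all victims, and by (ii) there are $2dw$ of them. ∎

**Example 1 (One adversary).** Suppose that $d\ge4$ and that every cycle has more than $2d^2+d+1$ nodes. With one adversary, each $H_v$ has at most one cluster, which grows by at most $d$ nodes at a time. While it is a tree, (4) gives $s\le1$ and (5) gives $\tau\le2d$. It then has at most $2d^2+1$ nodes, so it remains a tree at the next step. Hence there are at most $2d$ victims. If some peer satisfies Definition 3 with $w=1$, Theorem 8 shows that $2d$ is exactly optimal as $q\to\infty$ and the rate tends to $d$.

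## VI. JLC Networks

We use the protocol of [5] with the distinct-parent modification of [4]. The server keeps a pool of $k$ open links, initially one from each port. Peers $1,\dots,n$ arrive in order. Each draws $d$ links in succession, uniformly among the open links whose tails are not yet its parents. It then returns $d$ open links of its own to the pool. The resulting network is $d$-regular.

**Theorem 9.** *Fix integers $d\ge3$ and $\gamma\ge2$. There are constants $c,p_0>0$ such that, if $(d+4)k\le n\le k^\gamma$ and $w_k=o(k)$, the following hold with probability tending to one as $k\to\infty$.*

*(a) Under the codes $\mathcal C_{d,L}$, every attack by $w\le ck$ peers has at most $(2d+14+8\gamma)w$ victims.*

*(b) If each peer is placed in $A$ independently with probability $p\le p_0$, then under the same codes every attack by $A$ has at most $(2d+14+8\gamma)|A|$ victims.*

*(c) For all $1\le w\le w_k$, all $R>d-1/(2d)$ and all sufficiently large $q$, every valid code of alphabet size $q$ and rate at least $R$ admits an attack by $w$ peers with at least $2dw$ victims.*

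When $n/k\to\infty$, the range in (a) is optimal up to the constant $c$. Indeed, the at most $k$ children of the ports can together make every other peer a victim.

The proof uses the following estimate, in which $\lambda=2\mathrm e d^2$.

**Lemma 10.** *Let $k\ge2d^2$, and let $J$ be a set of pairs $(u,v)$ of peers with $u<v$. The probability that all of them are links is at most $(\lambda/k)^{|J|}$. If $J$ involves at most $k$ peers, this probability is at most*

$$\prod_{(u,v)\in J}\frac\lambda k\,\mathrm e^{-(v-u)/k}.$$

*Proof.* Specify for each pair which of the $d$ links of $u$ it uses. There are at most $d^{|J|}$ ways to do so. Every draw is uniform over at least $k-d^2\ge k/2$ links. Hence, given the past, a peer draws $j$ specified links with probability at most $(2d/k)^j$. This gives the bound $(2d^2/k)^{|J|}$, and with it the first claim.

In addition, a peer $x$ not involved in $J$ must avoid all specified links with $u<x<v$. If there are $j$ of these, its first draw avoids them with conditional probability at most $\mathrm e^{-j/k}$. If $J$ involves at most $k$ peers, then at least $v-u-k$ uninvolved peers lie between $u$ and $v$. Each pair therefore gains a further factor of at most $\mathrm e\cdot\mathrm e^{-(v-u)/k}$. ∎

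*Proof of Theorem 9.* We first show that the network is $(m,\gamma)$-sparse with high probability, where $m=\lfloor c_0k\rfloor$ and $c_0$ is a small constant. Ports have degree at most one, so it suffices to consider subgraphs on peers.

A violating subgraph with $i\le m$ nodes contains a spanning tree and $x=\lfloor\gamma+\eta i\rfloor+1$ further links. There are at most $4^i$ rooted tree shapes and $n$ choices of root. For fixed $u$, the weights $(\lambda/k)\mathrm e^{-|u-v|/k}$ sum over $v\ne u$ to at most $2\lambda$. By Lemma 10, the expected number of such configurations is at most

$$n(8\lambda)^i\binom{i^2}{x}\Big(\frac\lambda k\Big)^x\le n(8\lambda)^i\Big(\frac{\mathrm e\lambda i}{\eta k}\Big)^x,$$

where we used $x>\eta i$. Choose $c_0$ so that $8\lambda(\mathrm e\lambda c_0/\eta)^{\eta/2}\le1/2$. Since $x\ge\gamma+1$ and $x\ge\gamma+\eta i$, we have $x\ge\gamma+\frac12+\frac{\eta i}2$. The sum over $i\le m$ is therefore at most

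$$n\sum_{i\ge1}2^{-i}\Big(\frac{\mathrm e\lambda i}{\eta k}\Big)^{\gamma+1/2}=O(k^{-1/2}).$$

This proves sparsity.

(a) Put $\alpha=1/(2d^2\kappa)$ and $c=\alpha c_0/2$. For large $k$, every set of at most $ck$ peers is scattered, so Theorem 6 applies.

(b) The maximum degree is at most $2d$. Encoding a connected set by a walk around a spanning tree shows that there are at most $(n+k)m(2d)^{2m}$ connected sets of at most $m$ nodes. Each contains more than $\alpha m$ adversaries with probability at most $2^mp^{\alpha m}$. Take $p_0=(16d^2)^{-1/\alpha}$. Then $A$ fails to be scattered with probability at most $(n+k)m2^{-m}\to0$, and Theorem 6 applies again.

(c) By Theorem 8, it suffices to find $w_k$ unrelated peers. Consider the network formed by the first $n_0=(d+4)k$ peers. At most $k$ of them have a port as a parent, at most $k$ have an open link, and at most $dk$ have a parent with an open link. This leaves at least $2k$ candidates. Each candidate has only peers as parents, and it and its parents have $d$ children each.

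By Lemma 10, the expected number of paths among these $n_0$ peers, including one-node paths, is at most

$$\sum_{\ell\ge0}\binom{n_0}{\ell+1}\Big(\frac\lambda k\Big)^\ell\le n_0\,\mathrm e^{\lambda(d+4)}=O(k).$$

Similarly, the expected number of paths with at least two links whose ends are also joined by a link is $O(1)$. A candidate that violates Definition 3 on its own is the last or next-to-last node of such a path. With high probability, we can therefore keep $k$ candidates that satisfy the definition individually.

Say that two of them conflict if they violate Definition 3 as a pair. Each path accounts for at most $d^2$ conflicts of type (i). A conflict of type (ii) involves two peers at undirected distance at most four, so there are $O(k)$ of these. The expected number of conflicts is thus $O(k)$.

Since $k/w_k\to\infty$, Markov's inequality shows that with high probability there are at most $k^2/(3w_k)$ conflicts. Turán's theorem then gives a conflict-free set of size at least

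$$\frac{k}{1+2k/(3w_k)}\ge w_k.$$

Any violation of Definition 3 involves at most two of the peers $v_j$, so this set is unrelated. ∎

## VII. Conclusions

Under the broadcast transformation, omniscient adversaries need not reduce the rate for an entire overlay. In random JLC networks of polynomial size with $d\ge3$, the rate can approach capacity while the number of victims stays proportional to the number of adversaries. For $w=o(k)$, the best possible worst-case number lies between $2dw$ and $(2d+14+8\gamma)w$. Linear codes cannot give a bound independent of $n/k$ as the rate tends to capacity.

These are statements about achievable rates. Our codes depend on the topology, and their headers have length exponential in the number of links, so the rate approaches $d$ only for very long packets. We do not know whether the same containment is possible with short packets and locally chosen coefficients. The exact number of victims for $w>1$, and its behavior at rates below $d-1/(2d)$, also remain open.
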